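# Asymptotically Optimal Learning-Augmented Coordination Mechanisms for Atomic Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented coordination mechanism raises the latencies of a congestion game using only a prediction of the demand. Its *consistency* and *robustness* bound the cost of the resulting potential minimizers when the prediction is correct and when it is arbitrary. For atomic games with polynomial latencies of degree $d$ and nonnegative coefficients, Christodoulou, Christoforidis, Sgouritsa and Vlachos obtained consistency $(d+1)/\beta$ with robustness $\beta(d+1)$, where $\beta\le d+1$ is a parameter. At consistency $1$, their robustness is $(d+1)^2$.

We give a mechanism with consistency $1$ and robustness below $1.078(d+1)$, and we show that consistency $1$ requires robustness at least $d+1$. For every fixed consistency, we determine the leading constant of the optimal robustness as $d\to\infty$.

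This mechanism uses non-monotone latencies, as the model permits. If the modified latencies must be nondecreasing, the optimal robustness at consistency $\alpha$ is $\Theta\big(d+d^2/(\alpha\ln(\mathrm e\alpha)\ln d)\big)$ for large $d$, and it is $(1+o(1))d^2/\ln d$ at $\alpha=1$. For this class we achieve an explicit trade-off curve which, for large $d$, is optimal up to a factor $1-2^{-d/4}$ in each coordinate. The lower bounds concern deterministic mechanisms and games with arbitrary strategy sets.

## 1 Introduction

Congestion games [Ros73] are the standard model for measuring what is lost when selfish users share resources. In an atomic game, each of finitely many players selects a set of resources, and the latency of a resource depends on how many players select it. For polynomial latencies of degree $d$, the worst equilibrium can cost $(\Theta(d/\ln d))^{d+1}$ times the optimum [ADG+11]. Even the best equilibrium can cost $\Theta(d)$ times the optimum [CG16].

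**Coordination Mechanisms.** A designer can try to reduce this loss by raising latencies before the demand is known [CKN09, CMP14]. The added delay counts toward the social cost, while the benchmark remains the optimum of the unmodified game.

Christodoulou, Christoforidis, Sgouritsa and Vlachos [CCSV26a] give the designer a prediction of the demand. Their main result is a trade-off between the performance under a correct prediction and under an arbitrary one, in a non-atomic and an atomic version. The atomic version [CCSV26a, Theorem 3] states that, for $\beta\in[2(d+1)/(d+3),\,d+1]$, their POTENTIAL mechanism has

$$\text{Consistency: }\frac{d+1}{\beta};\qquad \text{Robustness: }\beta(d+1).$$

To our knowledge, this is the best trade-off previously known for atomic games. We improve it and determine the optimal trade-off as $d\to\infty$.

### 1.1 Contributions

The model of [CCSV26a] requires only that latencies are not lowered. We call a mechanism *monotone* if the latencies it produces are also nondecreasing in the load, as those of POTENTIAL are. The optimal trade-off depends strongly on this restriction, so we treat both classes.

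#### 1.1.1 Positive Results

**General mechanisms.** The NOTCH mechanism has consistency $(d+1)/\beta$ and robustness below $1.078(d+1)$, for every $\beta\in[1,d+1]$ (Theorem 1). For $d\ge2$, its $1$-consistent version has a better robustness guarantee than POTENTIAL has at any admissible $\beta$.

**Monotone mechanisms.** The PLATEAU mechanism is monotone and attains an explicit curve $(\alpha_d(\rho),\rho)$ of consistency and robustness values (Theorem 2). It improves the guarantee of POTENTIAL for every $d$ and every admissible $\beta>1$. Table 1 compares the three mechanisms.

| Mechanism | Monotone | Robustness at consistency $1$ | Robustness at consistency $\alpha$ |
|---|---|---|---|
| POTENTIAL [CCSV26a] | yes | $(d+1)^2$ | $(d+1)^2/\alpha$, for $\alpha\le(d+3)/2$ |
| PLATEAU (Thm. 2) | yes | $(1+o(1))\,d^2/\ln d$ | $O\big(d+\frac{d^2}{\alpha\ln(\mathrm e\alpha)\ln d}\big)$ |
| NOTCH (Thm. 1) | no | $<1.078(d+1)$ | $(\max\{1,\kappa(\alpha)\}+o(1))\,d$, for fixed $\alpha$ |

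*Table 1: Guarantees for atomic games. Asymptotics are for $d\to\infty$. The function $\kappa$ is defined in Section 3, and $\kappa(1)\approx1.0696$.*

#### 1.1.2 Impossibility Results

**General mechanisms.** For every $d$, no $1$-consistent mechanism improves on the robustness of NOTCH by more than a factor $\min\{1.078,\,1+6\cdot2^{-d}\}$. For every fixed consistency, NOTCH has the optimal leading constant as $d\to\infty$ (Theorem 3).

**Monotone mechanisms.** For large $d$, the curve of PLATEAU is optimal among monotone mechanisms up to an exponentially small relative error (Theorem 4). At consistency $1$, monotonicity therefore costs a factor $\Theta(d/\ln d)$.

**Scope.** All results are for unweighted atomic games and deterministic mechanisms. The lower bounds use arbitrary strategy sets, and we do not claim them for network games. They leave a gap for small $d$: for $d=1$, the optimal robustness at consistency $1$ lies between $2$ and $60/29$. We do not address the non-atomic or worst-equilibrium bounds of [CCSV26a]. Like POTENTIAL, our mechanisms use exact minimizers for the predicted demand, and we make no claim about running time.

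#### 1.1.3 Techniques

**Design of coordination mechanisms.** We keep the central idea of [CCSV26a]. The designer minimizes an auxiliary potential for the predicted demand, and charges the auxiliary latencies whenever the resulting loads are exceeded.

POTENTIAL changes nothing below these thresholds. One player above a threshold can then raise the cost of a resource by a factor of about $\beta$ while barely changing its potential. Our mechanisms also raise latencies *below* the threshold. The predicted profile does not pay these increases, but they enter the potential and discourage potential minimizers from reaching the expensive loads.

For monotone mechanisms, the latency at the threshold limits how much can be added below it. PLATEAU may therefore add a surcharge at the threshold itself. A differential inequality shows that some level of surcharge is always good.

**Analysis.** The upper bounds use the potential function method [ADK+08]. For the lower bounds we prove an approximate converse: every robust mechanism must satisfy an inequality of this method on individual resources (Lemma 3).

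### 1.2 Further Related Work

**Potentials.** Approximate potentials were used to bound the price of stability of approximate equilibria in [CKS11, CGGS19], and the factor $(d+1)/\beta$ originates in [CGGS19]. Our auxiliary latencies interpolate between latency and marginal cost, as in models of altruism [CKKS14]. Our lower bounds place a resource in one player's first strategy and another player's second strategy. This device comes from price of stability constructions [CK05, CG16]. Here it must work even though the mechanism can modify that resource too.

**Taxes.** Taxes that count toward the social cost are studied in [CDR06, CKK10]. When taxes are excluded from the social cost, marginal cost taxes make the potential equal to that cost; see [CPM21] for the trade-offs in that setting. The $1$-consistent version of NOTCH charges these taxes at every load except the predicted one.

**Learning-augmented framework.** Consistency and robustness are the usual criteria for algorithms with predictions [LV21]. Predictions were used for cost-sharing protocols in [GKST22]. Besides [CCSV26a], the closest work is [CCSV26b], which obtains optimal robustness at consistency $1$ for non-atomic games on parallel links. Our lower bound of $d+1$ follows its argument that consistency forces a jump at the predicted load.

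## 2 Model and Notation

Throughout, $d\ge1$ is an integer and $q=d+1$.

**Atomic congestion games.** An instance is a finite set $E$ of resources with latencies $\ell_e(x)=\sum_{k=0}^d a_{e,k}x^k$, where $a_{e,k}\ge0$. A *demand* $r$ is a finite set of players, each with a nonempty family of subsets of $E$ as its strategies. In a profile $s$, the load $x_e(s)$ is the number of players using $e$. Each player pays the sum of the latencies of its resources.

Put $c_e(x)=x\ell_e(x)$. The social cost is $C(s)=\sum_e c_e(x_e(s))$, and its minimum is $C_{opt}(r)$. For latencies $g=(g_e)$, Rosenthal's potential is

$$\Phi^g(s)=\sum_e\Phi^g_e(x_e(s)),\qquad \Phi_e^g(x)=\sum_{i=1}^x g_e(i).$$

Every minimizer of $\Phi^g$ is a pure Nash equilibrium for $g$, whether or not $g$ is monotone [Ros73].

**Learning-augmented coordination mechanisms.** A mechanism receives an instance and a predicted demand $\bar r$, and outputs latencies $\hat\ell_e\ge\ell_e$. We write $\hat C$ and $\hat\Phi$ for the social cost and potential under $\hat\ell$. Following [CCSV26a], the mechanism is

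- *$\alpha$-consistent* if, for the demand $\bar r$, some minimizer $\bar s$ of $\hat\Phi$ satisfies $\hat C(\bar s)\le\alpha\,C_{opt}(\bar r)$;
- *$\rho$-robust* if, for every demand $r$, every minimizer $s^\diamond$ of $\hat\Phi$ satisfies $\hat C(s^\diamond)\le\rho\,C_{opt}(r)$.

Both conditions must hold for all instances and predictions. In our mechanisms, as in POTENTIAL, $\bar s$ is the profile from which $\hat\ell$ is built. Our lower bounds hold even if consistency asks only for one good pure equilibrium.

**Auxiliary latencies.** Let $m_e(x)=c_e(x)-c_e(x-1)$ be the marginal cost, and let $\tau_e=m_e-\ell_e$. For $\beta\in[1,q]$ define

$$h_e^\beta=\ell_e+\frac{\beta-1}{d}\,\tau_e,\qquad H^\beta=\Phi^{h^\beta}.$$

Thus $h^1=\ell$, $h^q=m$ and $H^q=C$. By Lemma 5 in Appendix A, $\tau_e$ is nondecreasing and $0\le\tau_e\le d\,\ell_e$. The same lemma shows that each $g\in\{\ell_e,\tau_e,h_e^\beta\}$ satisfies

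$$x\,g(x)-(x-1)g(x-1)\le q\,g(x)\qquad(x\ge1), \tag{1}$$

where the second term is $0$ for $x=1$. Summing (1) gives

$$x\,g(x)\le q\sum_{i=1}^x g(i). \tag{2}$$

Put $S=\Phi^\tau/d=(C-\Phi^\ell)/d$. Inequality (2) for $\ell$ gives $0\le S\le C/q$. Therefore

$$H^\beta=C-(q-\beta)S\qquad\text{and}\qquad\frac\beta q\,C\le H^\beta\le C. \tag{3}$$

We drop the index $e$ when discussing a single resource.

## 3 General Mechanisms

For $\beta\in[1,q]$ and $\alpha\ge1$, define

$$R_d(\beta)=\max\left\{q,\ \sup\frac{x\,h^\beta(x)}{c(x-2)+\ell(x-1)+h^\beta(x)}\right\},\qquad
\kappa(\alpha)=\sup_{t>0}\frac{1-\mathrm e^{-t}}{t\,(1-\mathrm e^{-t}+\alpha\,\mathrm e^{-2t})}.$$

The first supremum is over integers $x\ge2$ and monomials $\ell(z)=z^k$ with $1\le k\le d$. The main result of this section is the following.

**Theorem 1.** *For every $\beta\in[1,d+1]$, the mechanism* NOTCH$(\beta,\bar r)$ *has*

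$$\text{Consistency: }\ \alpha=\frac{d+1}{\beta};\qquad
\text{Robustness: }\ R_d(\beta)\le\Big(\frac12+\frac1{\sqrt3}\Big)(d+1)<1.078\,(d+1).$$

*Moreover, $R_d(\beta)\le\max\{d+1,\ \kappa(\alpha)(d+1)+3\alpha\}$.*

Numerically, $\kappa$ decreases from about $1.0696$ at $\alpha=1$ to $1$ at $\alpha\approx1.104$. The proofs do not use these values.

**Corollary 1.** *For affine latencies,* NOTCH$(2,\bar r)$ *is $1$-consistent and $\frac{60}{29}$-robust.*

The corresponding robustness bound in [CCSV26a] is $4$. Section 3.1 introduces the construction shared by both of our mechanisms. Section 3.2 treats affine latencies, and Section 3.3 proves Theorem 1.

### 3.1 The NOTCH Mechanism

**Definition 1** (PREPAY$(\beta,\bar s,U)$). Let $\beta\in[1,q]$, let $\bar s$ minimize $H^\beta$ for the demand $\bar r$, and put $\bar x_e=x_e(\bar s)$. For each $e$ with $\bar x_e\ge1$, let $U_e:\{1,\dots,\bar x_e\}\to[0,\infty]$ be a nonincreasing *cap* with

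$$\ell_e(\bar x_e)\le U_e(\bar x_e)\le h_e^\beta(\bar x_e).$$

The modified latencies are

$$\hat\ell_e(x)=\begin{cases}\min\{h_e^{\lambda_e}(x),\,U_e(x)\},&1\le x\le\bar x_e,\\ h_e^\beta(x),&x>\bar x_e,\end{cases}$$

where $\lambda_e$ is the largest number in $[\beta,q]$ for which $\hat\Phi_e(\bar x_e)\le H_e^\beta(\bar x_e)$.

The last inequality holds at $\lambda_e=\beta$, and its left side is continuous in $\lambda_e$. Hence $\lambda_e$ exists, and equality holds whenever $\lambda_e<q$. Since $U_e(x)\ge\ell_e(\bar x_e)\ge\ell_e(x)$ for $x\le\bar x_e$, we have $\ell_e\le\hat\ell_e\le m_e$. We also have $\hat\ell_e(\bar x_e)=U_e(\bar x_e)$.

The first lemma extends the corresponding property of the THRESHOLD mechanism of [CCSV26a].

**Lemma 1.** *Under* PREPAY$(\beta,\bar s,U)$, *the profile $\bar s$ minimizes $\hat\Phi$ for the demand $\bar r$, and $\hat C(\bar s)=\sum_{e:\bar x_e\ge1}\bar x_eU_e(\bar x_e)$.*

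*Proof.* Fix a resource. We show that $\hat\Phi(x)-H^\beta(x)$ is minimized at $x=\bar x$. The difference is constant for $x\ge\bar x$, so it suffices to consider $0\le x\le\bar x$.

As $h^\beta$ is nondecreasing and $U$ is nonincreasing, the loads with $h^\beta\le U$ form an initial segment of $\{1,\dots,\bar x\}$. On this segment $\hat\ell\ge h^\beta$, and after it $\hat\ell<h^\beta$. The difference is thus first nondecreasing and then decreasing, so its minimum is at $0$ or at $\bar x$. It equals $0$ at $0$, and it is at most $0$ at $\bar x$ by the choice of $\lambda$.

Hence $\bar s$ minimizes both $H^\beta$ and $\hat\Phi-H^\beta$, and so it minimizes their sum. The formula for the cost follows from $\hat\ell(\bar x)=U(\bar x)$. ∎

The second lemma reduces robustness to one inequality per resource.

**Lemma 2.** *Let $\rho\ge q$. Suppose that every resource with $\bar x\ge1$ and $\lambda=q$ satisfies*

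$$x\,h^\beta(x)\le\rho\,\hat\Phi(x)\quad\text{for }x=\bar x\text{ or for }x=\bar x+1. \tag{4}$$

*Then, for every demand $r$, every minimizer $s^\diamond$ of $\hat\Phi$ satisfies $\hat C(s^\diamond)\le\rho\,C_{opt}(r)$.*

*Proof.* We first show that $x\hat\ell(x)\le\rho\hat\Phi(x)$ for every resource and every load.

Consider loads $x\le\bar x$. Inequality (1) can be written as $(x-1)g(x-1)\ge(x-q)g(x)$. For $x\le q$ this holds for every nonnegative $g$. For $q<x\le\bar x$ it holds for $h^\lambda$ and for the nonincreasing function $U$, and hence for their minimum. So $\hat\ell$ satisfies (1), and therefore (2), up to load $\bar x$.

For $x\ge\bar x$, put $Q(x)=\rho\hat\Phi(x)-xh^\beta(x)$. By (1), for $x>\bar x$,

$$Q(x)-Q(x-1)\ge(\rho-q)h^\beta(x)\ge0.$$

If $\bar x=0$ or $\lambda<q$, then $\hat\Phi(\bar x)=H^\beta(\bar x)$, and (2) gives $Q(\bar x)\ge0$. Otherwise (4) applies. In all cases $Q(x)\ge0$ for every $x>\bar x$, as required.

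Finally, $\hat\ell\le m$ implies $\hat\Phi\le C$. For an optimal profile $s^*$ we conclude that

$$\hat C(s^\diamond)\le\rho\,\hat\Phi(s^\diamond)\le\rho\,\hat\Phi(s^*)\le\rho\,C(s^*).\qquad∎$$

**Definition 2** (NOTCH$(\beta,\bar r)$). Choose a minimizer $\bar s$ of $H^\beta$ for $\bar r$. Apply PREPAY with $U_e(\bar x_e)=\ell_e(\bar x_e)$ and $U_e(x)=\infty$ for $x<\bar x_e$.

For $\beta=q$, the profile $\bar s$ is a social optimum and the mechanism is simply

$$\hat\ell_e(x)=\begin{cases}\ell_e(x),&x=\bar x_e,\\ m_e(x),&x\ne\bar x_e.\end{cases}$$

For every $\beta$, a resource with $\bar x\ge1$ and $\lambda=q$ satisfies

$$\hat\Phi(x)=c(x-2)+\ell(x-1)+h^\beta(x)\qquad\text{at }x=\bar x+1. \tag{5}$$

### 3.2 Warmup - Affine Latencies

*Proof of Corollary 1.* **Consistency.** The profile $\bar s$ is optimal. By Lemma 1, it minimizes $\hat\Phi$ and satisfies $\hat C(\bar s)=C(\bar s)$.

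**Robustness.** Let $\ell(x)=ax+b$, so that $m(x)=a(2x-1)+b$. At $x=\bar x+1\ge2$, equation (5) gives $\hat\Phi(x)=a(x^2-x+2)+bx$. Hence

$$60\,\hat\Phi(x)-29\,x\,m(x)=a(2x-15)(x-8)+31bx.$$

This is nonnegative because $x$ is a positive integer. Lemma 2 applies with $\rho=60/29$. ∎

### 3.3 Bounded-degree Polynomials

*Proof of Theorem 1.* **Consistency.** Let $s^*$ be optimal for $\bar r$. By Lemma 1, $\bar s$ minimizes $\hat\Phi$ and pays no surcharge. By (3),

$$\hat C(\bar s)=C(\bar s)\le\frac q\beta H^\beta(\bar s)\le\frac q\beta H^\beta(s^*)\le\frac q\beta C(s^*).$$

**Robustness.** By Lemma 2 and (5), it suffices to show that, for all integers $x\ge2$,

$$x\,h^\beta(x)\le R_d(\beta)\big(c(x-2)+\ell(x-1)+h^\beta(x)\big).$$

Both sides are linear in $\ell$. For $\ell=1$ the inequality reads $x\le R_d(\beta)x$, and for the other monomials it holds by the definition of $R_d(\beta)$. The two estimates of $R_d(\beta)$ are proved in Lemma 6 of Appendix A. ∎

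## 4 Monotone Mechanisms

We first describe the trade-off curve. For $w\ge0$ let

$$\varphi(w)=\min_{0\le z\le1}\big(z^q+(1-z)w\big).$$

This function is concave and nondecreasing. On $[0,q]$ it equals $w-d(w/q)^{q/d}$, has derivative $1-(w/q)^{1/d}$, and increases strictly from $0$ to $1$. Define also $A(1)=1$ and, for $u>1$,

$$A(u)=\Big(\min_{0\le v\le1}(1-v+v^u)\Big)^{-1}=\big(1-(u-1)u^{-u/(u-1)}\big)^{-1}.$$

The function $A$ is continuous and strictly increasing. The number $P_d=1/\varphi(1)=A(q)$ is the non-atomic price of anarchy for degree $d$ [Rou03]. It satisfies $P_d<q$ and $P_d\sim d/\ln d$.

Fix a target robustness $\rho\in[q,\,qP_d]$. Put $\beta(w)=\rho\,\varphi(w)$, and let $w_1\in[1,q]$ be the solution of $\beta(w_1)=q$. If $w_1=1$, that is, if $\rho=qP_d$, set $\alpha_d(\rho)=1$. Otherwise define, for $w\in[1,w_1]$,

$$D(w)=qw-\beta(w),\qquad X(w)=\exp\Big(-\int_1^w\frac{\mathrm dv}{D(v)}\Big),$$

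and set

$$\alpha_d(\rho)=\frac{1}{1-(w_1-1)X(w_1)^q}.$$

Here $D(w)=q(w-1)+(q-\beta(w))$ is positive, since its two terms are nonnegative and do not vanish together. The function $Y=DX^q$ satisfies

$$\frac{Y'}{Y}=-\frac{\beta'}{D}\le0,\qquad\frac{Y(1)}q=1-\frac{\beta(1)}q,\qquad\frac{Y(w_1)}q=(w_1-1)X(w_1)^q. \tag{6}$$

In particular, $\alpha_d(\rho)$ is well defined and at most $q/\beta(1)=qP_d/\rho$.

**Theorem 2.** *For every $\rho\in[d+1,\,(d+1)P_d]$, the mechanism* PLATEAU$(\rho,\bar r)$ *is monotone and has*

$$\text{Consistency: }\ \alpha_d(\rho);\qquad\text{Robustness: }\ \rho.$$

*With $u=(d+1)P_d/\rho$, we have $A(u)\le\alpha_d(\rho)\le u$ and $\alpha_d(\rho)=\Theta(u/\ln(\mathrm eu))$, with absolute constants. For fixed $u$, $\alpha_d(\rho)\to A(u)$ as $d\to\infty$.*

To compare with POTENTIAL at a parameter $\beta>1$, take $\rho=\max\{q,\beta P_d\}$. The consistency is then at most $(d+1)/\beta$, and the robustness is strictly below $\beta(d+1)$.

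**Corollary 2.** *For affine latencies,* PLATEAU *achieves consistency $1$ with robustness $8/3$, and consistency $1/(1-\mathrm e^{-2})<1.157$ with robustness $2$.*

Indeed, $P_1=4/3$, and for $\rho=2$ we have $w_1=2$, $D(w)=w^2/2$ and $X(2)=1/\mathrm e$. At robustness $2$, the consistency bound of [CCSV26a] is about $1.577$.

### 4.1 The PLATEAU Mechanism

**Definition 3** (PLATEAU$(\rho,\bar r)$). Call a pair $(w,s)$ *admissible* if $w\in[1,w_1]$ and $s$ minimizes $H^{\beta(w)}$ for $\bar r$. Its *price* is $\sum_e x_e(s)\,h_e^w(x_e(s))$, summed over the resources used by $s$. Choose an admissible pair $(w,\bar s)$ of least price. Apply PREPAY$(\beta(w),\bar s,U)$ with the constant caps $U_e\equiv h_e^w(\bar x_e)$.

A pair of least price exists because there are finitely many profiles, and each is admissible for a closed set of values $w$. Concavity gives $\varphi(w)\ge w/q$, so $w\le\beta(w)\le q$ and the caps are valid. The latencies are nondecreasing on each side of the threshold, and

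$$\hat\ell(\bar x)=h^w(\bar x)\le h^{\beta(w)}(\bar x+1)=\hat\ell(\bar x+1).$$

Thus the mechanism is monotone.

### 4.2 Bounded-degree Polynomials

*Proof of Theorem 2.* The remaining estimates of $\alpha_d(\rho)$ are proved in Lemma 7 of Appendix A.

**Consistency.** Let $K$ be the least price. By Lemma 1, $\bar s$ minimizes $\hat\Phi$ and $\hat C(\bar s)=K$. If $w_1=1$, then $K=C_{opt}(\bar r)$. Assume $w_1>1$, and let

$$G(w)=\min_s H^{\beta(w)}(s)=\min_s\big(C(s)-(q-\beta(w))S(s)\big),$$

where $s$ ranges over the profiles for $\bar r$. Note that $G(w_1)=C_{opt}(\bar r)$.

**Claim 1.** *The function $(K-G)/Y$ is nonincreasing on $[1,w_1]$.*

*Proof.* Let $(w,s)$ be admissible. Applying (2) to $\tau_e$ bounds its price, and gives

$$K\le C(s)+(w-1)\,q\,S(s)=G(w)+D(w)S(s).$$

The function $G$ is a minimum of finitely many affine functions of $\beta(w)$. It is therefore continuous, and $G'(w)=\beta'(w)S(s)$ for all but finitely many $w$. At those $w$ the last display gives $G'\ge(K-G)\beta'/D$. By (6),

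$$\Big(\frac{K-G}{Y}\Big)'=\frac{-G'+(K-G)\beta'/D}{Y}\le0.\qquad∎$$

An admissible pair $(1,s)$ has price $C(s)$, so (3) gives $G(1)\ge\beta(1)K/q$. By (6), this says that $K-G(1)\le KY(1)/q$. Claim 1 now yields

$$K-C_{opt}(\bar r)\le K\,\frac{Y(w_1)}q=K\Big(1-\frac1{\alpha_d(\rho)}\Big),$$

that is, $K\le\alpha_d(\rho)\,C_{opt}(\bar r)$.

**Robustness.** We verify (4) at $x=\bar x$ for a resource with $\bar x\ge1$ and $\lambda=q$. We may assume that $\ell$ is not identically zero. Put $\sigma=\tau(\bar x)/(d\,\ell(\bar x))\in[0,1]$. Then, for every $v\in[1,q]$,

$$\bar x\,h^v(\bar x)=c(\bar x)(1-\sigma+\sigma v).$$

Up to the threshold, $\hat\ell=\min\{m,h^w(\bar x)\}$, and $m$ is nondecreasing. Hence there is an integer $y\in[0,\bar x]$ with

$$\hat\Phi(\bar x)=c(y)+(\bar x-y)\,h^w(\bar x).$$

Let $z=y/\bar x$. Since $c$ has nonnegative coefficients and degree at most $q$, we have $c(y)\ge z^qc(\bar x)$. Using the definition of $\varphi$, then its concavity, and then $\beta(1)\ge1$, we obtain

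$$\begin{aligned}
\rho\,\hat\Phi(\bar x)&\ge\rho\,c(\bar x)\,\varphi(1-\sigma+\sigma w)\\
&\ge c(\bar x)\big((1-\sigma)\beta(1)+\sigma\beta(w)\big)\\
&\ge c(\bar x)\big(1-\sigma+\sigma\beta(w)\big)=\bar x\,h^{\beta(w)}(\bar x).
\end{aligned}$$

Lemma 2 completes the proof. ∎

## 5 Impossibility Results

Section 5.1 gives two constructions, one restricting robust mechanisms and one restricting consistent mechanisms. We combine them for general mechanisms in Section 5.2 and for monotone mechanisms in Section 5.3.

### 5.1 Two Constructions

A player is *forced* on a resource $g$ if its only strategy is $\{g\}$. The demand consisting of $x$ such players shows that every $\rho$-robust mechanism satisfies

$$\hat\ell_g(x)\le\rho\,\ell_g(x)\qquad\text{for all }g\text{ and all }x\ge1. \tag{7}$$

A *spare* resource has latency $\delta z^d$ at load $z$, where $\delta=2^{-d-1}$. Spare resources belong to the instance but to no predicted strategy. The mechanism may modify them.

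**Lemma 3 (Cycle Lemma).** *Fix an integer $N$ and $\rho\le2^{d-1}$. Consider an instance with a resource $e$ of latency $z^k$, where $1\le k\le d$, and with sufficiently many spare resources in terms of $d$ and $N$. For every prediction, the output of a $\rho$-robust mechanism satisfies, for all integers $0\le y<x\le N$,*

$$x\,\hat\ell_e(x)\le\rho\,\big(1+3(x-y)2^{-d}\big)\Big(y^{k+1}+\sum_{i=y+1}^x\hat\ell_e(i)\Big).$$

*Proof.* Put $j=x-y$ and $\Delta=\sum_{i=y+1}^x\hat\ell_e(i)$. By (7), $1\le\Delta\le2^{d-1}N^q$. Let

$$a=\lfloor4\Delta\rfloor+1,\qquad b=\lfloor\Delta/(j\delta)\rfloor+1.$$

Take pairwise disjoint sets of spare resources $G_1,\dots,G_j$ of size $a$ and $B_1,\dots,B_j$ of size $b$. Their total size is bounded in terms of $d$ and $N$, so the supply can be fixed before the mechanism runs.

The actual demand has $y$ players forced on $e$ and $j$ further players, indexed modulo $j$. Player $i$ has the two strategies

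$$\mathrm{In}_i=\{e\}\cup G_i,\qquad\mathrm{Out}_i=B_i\cup G_{i+1}.$$

We show that the all-In profile is the unique minimizer of $\hat\Phi$. Moving from it to any other profile lowers the potential of $e$ by at most $\Delta$.

In the all-Out profile, each $G_i$ still has load $1$. The sets $B_i$ add at least $jb\delta>\Delta$ to the potential.

Now consider a profile with both In and Out players. The set $G_i$ has load $2$ when $i-1$ is Out and $i$ is In. It has load $0$ when $i-1$ is In and $i$ is Out. Around the cycle, these two events occur equally often, and at least once. A set of load $2$ adds at least $a\delta2^d$ to the potential. By (7), a set of load $0$ removes at most $a\delta\rho$. The net increase is at least $a\delta2^{d-1}=a/4>\Delta$.

So all-In is the minimizer, and its modified cost is at least $x\hat\ell_e(x)$. Using $\Delta\ge1$, the original cost of all-Out is

$$y^{k+1}+j(a+b)\delta\le y^{k+1}+(1+6j\delta)\Delta.$$

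Since $6\delta=3\cdot2^{-d}$, robustness gives the lemma. ∎

From now on, every instance includes enough spare resources for Lemma 3.

The second construction is a predicted demand. Given integers $1\le n\le N$ and numbers $a_{n+1},\dots,a_N\ge0$, the *chain* has the following resources:

- a resource $e$ of latency $z^d$;
- resources $b_i$ of constant latency $a_i$, for $n<i\le N$;
- resources $g_i$ of latency $2^{-d}N^qz^d$, for $n<i\le N+1$.

In the predicted demand, players $1,\dots,n$ are forced on $e$. Each player $i\in\{n+1,\dots,N\}$ chooses between $\mathrm{In}_i=\{e,g_i\}$ and $\mathrm{Out}_i=\{b_i,g_{i+1}\}$.

**Lemma 4 (Chain Lemma).** *The chain satisfies*

$$C_{opt}(\bar r)\le n^q+\sum_{i>n}a_i+2^{-d}N^{q+1}. \tag{8}$$

*Suppose that a $\rho$-robust mechanism admits a pure equilibrium $s$ for $\bar r$ with $\hat C(s)<N^q$. Then $x=x_e(s)$ satisfies $n\le x<N$, and*

$$x\,\hat\ell_e(x)+\sum_{i>x}a_i<N^q,\qquad\hat\ell_e(x+1)\ge a_{x+1}-\rho\,2^{-d}N^q. \tag{9}$$

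*Proof.* The all-Out profile gives (8).

If player $i$ is Out and player $i+1$ is In, then $g_{i+1}$ has load $2$ and costs at least $2N^q$. This cannot happen in $s$, so the users of $e$ are exactly the players $1,\dots,x$. The first inequality of (9) follows. It also gives $x<N$, since $N\hat\ell_e(N)\ge N^q$.

Player $x+1$ pays at least $a_{x+1}$, and nobody uses $g_{x+1}$. By switching to In, this player would pay $\hat\ell_e(x+1)+\hat\ell_{g_{x+1}}(1)$. The equilibrium condition and (7) give the second inequality. ∎

### 5.2 General Mechanisms

**Theorem 3.** *Consider a $\rho$-robust mechanism for atomic games of degree $d$.*

*(a) If it is $1$-consistent, then $\rho\ge\max\big\{d+1,\ R_d(d+1)/(1+6\cdot2^{-d})\big\}$.*

*(b) Whatever its consistency, $\rho\ge d-O(\ln d)$ as $d\to\infty$.*

*(c) If it is $\alpha$-consistent for a fixed $\alpha\ge1$, then $\rho\ge(\kappa(\alpha)-o(1))\,d$ as $d\to\infty$.*

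Together with Theorem 1, this shows that the optimal robustness at fixed consistency $\alpha$ is $(\max\{1,\kappa(\alpha)\}+o(1))\,d$.

*Proof.* (a) Fix $1\le k\le d$, an integer $x\ge2$ and $\varepsilon\in(0,1)$. Let $e$ have latency $\ell(z)=z^k$, and let $b$ have constant latency $m(x)-\varepsilon$. The prediction has $x-1$ players forced on $e$, and one player who chooses between $\{e\}$ and $\{b\}$.

Choosing $e$ gives social cost $c(x)$, and choosing $b$ gives $c(x)-\varepsilon$. By $1$-consistency, the second profile must be an equilibrium and must carry no surcharge. Hence

$$\hat\ell_e(x-1)=\ell(x-1),\qquad\hat\ell_e(x)\ge m(x)-\varepsilon.$$

By (7), $\rho\ge(m(x)-\varepsilon)/\ell(x)$. Taking $k=d$ and $x\to\infty$ gives $\rho\ge q$.

Since $R_d(q)<1.078q$, this proves (a) for $d\le3$. For $d\ge4$ we have $2^{d-1}>R_d(q)$, so we may assume $\rho\le2^{d-1}$. Lemma 3 with $y=x-2$ gives

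$$\rho\,(1+6\cdot2^{-d})\ge\frac{x\,\hat\ell_e(x)}{c(x-2)+\ell(x-1)+\hat\ell_e(x)}.$$

The right side increases with $\hat\ell_e(x)$. Substitute $m(x)-\varepsilon$, let $\varepsilon\to0$, and take the supremum over $k$ and $x$.

(b) Assume that $\rho\le d$ and that $d$ is large. Let $e$ have latency $z^d$. Put $n=d^2$ and $\rho'=\rho(1+6n2^{-d})$. Lemma 3 with $y=0$ gives $x\hat\ell_e(x)\le\rho'\hat\Phi_e(x)$ for $x\le2n$. Equivalently, $\hat\Phi_e(x-1)\ge(1-\rho'/x)\hat\Phi_e(x)$. Hence

$$\ln\frac{\hat\Phi_e(2n)}{\hat\Phi_e(n)}\le\sum_{x=n+1}^{2n}\frac{\rho'}{x-\rho'}\le\rho'\ln\frac{2n-\rho'}{n-\rho'}=\rho\ln2+O(1).$$

By (2), $\hat\Phi_e(2n)\ge(2n)^q/q$, and by (7), $\hat\Phi_e(n)\le\rho n^q$. The left side is therefore at least $q\ln2-\ln(\rho q)$, which proves (b).

(c) Since $\kappa(\alpha)\le4/3$, we may assume $\rho\le2q$. Fix $t>0$, a number $\theta\in(0,1/\alpha)$, and a positive integer $j$ with $\theta+\mathrm e^{-tj}<1/\alpha$. Use the chain with

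$$n=\lceil q/t\rceil,\qquad N=n+j,\qquad a_i=\theta\,\big(i^q-(i-1)^q\big).$$

For each fixed integer $i$, we have $(n+i)^q/n^q\to\mathrm e^{ti}$ as $d\to\infty$. By (8), for large $d$,

$$C_{opt}(\bar r)\le(\mathrm e^{-tj}+\theta+o(1))N^q<N^q/\alpha.$$

Consistency therefore provides an equilibrium of modified cost below $N^q$. Let $x$ be its load on $e$. As $N^q=O(x^q)$, the inequalities (9) give

$$\hat\ell_e(x)=o(x^q),\qquad\hat\ell_e(x+1)\ge\big(\theta(\mathrm e^t-1)-o(1)\big)x^q.$$

Applying Lemma 3 to the loads $x-1$ and $x+1$ yields

$$\rho\ge(1-o(1))\,\frac{(x+1)\,\theta(\mathrm e^t-1)}{\mathrm e^{-t}+\theta(\mathrm e^t-1)}
=(1-o(1))\,\frac{q\,(1-\mathrm e^{-t})}{t\,(1-\mathrm e^{-t}+\mathrm e^{-2t}/\theta)}.$$

This holds for all fixed $t$ and $\theta$. Let $\theta\uparrow1/\alpha$ and take the supremum over $t$. ∎

### 5.3 Monotone Mechanisms

**Theorem 4.** *There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$ and all $\rho\in[d+1,\,(d+1)P_d]$, with $\eta=2^{-d/4}$. If a monotone mechanism is $(1-\eta)\rho$-robust and $\alpha$-consistent, then $\alpha\ge(1-\eta)\,\alpha_d(\rho)$.*

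*Proof.* We use the notation of Section 4 for this $\rho$. All asymptotic estimates below are uniform in $\rho$. For large $d$ we have $\rho\le q^2\le2^{d-1}$, so Lemma 3 is available.

If $(1-\eta)\alpha_d(\rho)\le1$, there is nothing to prove. Otherwise $w_1>1$, and $X_1=X(w_1)$ satisfies $(w_1-1)X_1^q>\eta$. Hence $X_1^q>\eta/d$, and $X_1\ge1/2$ for large $d$.

The function $X$ maps $[1,w_1]$ decreasingly onto $[X_1,1]$. Define $W$ on $[X_1,1]$ by

$$W(X(w))=w\,X(w)^q.$$

Then $W(1)=1$. Since $X'=-X/D$, differentiating gives

$$W'(\xi)=\beta(w)\,\xi^d\qquad\text{at }\xi=X(w). \tag{10}$$

Thus $W$ is increasing. Moreover,

$$\xi\,W'(\xi)=\rho\min_{0\le z\le1}\big(z^q\xi^q+(1-z)W(\xi)\big),$$

so $\xi W'(\xi)$ is nondecreasing in $\xi$.

Use the chain with

$$N=\lceil2^{d/3}\rceil,\qquad n=\lceil X_1N\rceil,\qquad a_i=N^q\Big(W\big(\tfrac iN\big)-W\big(\tfrac{i-1}N\big)\Big).$$

We have $(n/N)^q\le X_1^q+q/N$ and $W(n/N)\ge w_1X_1^q$. Therefore (8) gives

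$$\frac{C_{opt}(\bar r)}{N^q}\le1-(w_1-1)X_1^q+\frac qN+2^{-d}N=\frac1{\alpha_d(\rho)}+O(d\,2^{-d/3})=\frac{1+o(\eta)}{\alpha_d(\rho)}.$$

The last step uses $\alpha_d(\rho)\le q$. The theorem now follows from the next claim.

**Claim 2.** *For large $d$, every pure equilibrium for $\bar r$ has modified cost at least $N^q$.*

*Proof.* Suppose not, and let $x$ be the load given by Lemma 4. Put $L=\hat\ell_e(x)$ and $M=\hat\ell_e(x+1)$, and define $w$ by $X(w)=x/N$. Note that $x\ge N/2$ and $x^d\ge N^d\eta/d$.

We first bound $M$ from below. By (10) and the monotonicity of $\xi W'(\xi)$,

$$a_{x+1}\ge\frac{x}{x+1}\,N^d\,W'(x/N)=\frac x{x+1}\,\beta(w)\,x^d.$$

The error term in (9) satisfies

$$\rho\,2^{-d}N^q\le\frac{\rho\,d\,2^{-d}N}{\eta}\,x^d=O\big(d^3\,2^{-5d/12}\big)\,x^d=o(\eta)\,x^d.$$

Since $\beta(w)=\rho\varphi(w)\ge1$, we obtain

$$M\ge(1-o(\eta))\,\rho\,\varphi(w)\,x^d. \tag{11}$$

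We next bound $M$ from above. Let $z$ attain the minimum defining $\varphi(L/x^d)$. Put $y=\lfloor zx\rfloor$ and $\rho'=(1-\eta)\rho\,(1+3N2^{-d})$. Because the mechanism is monotone, $\hat\ell_e(i)\le L\le M$ for all $i\le x$. Lemma 3 for the loads $y$ and $x+1$ therefore gives

$$(x+1)M\le\rho'\big(y^q+(x-y)L+M\big)\le\rho'\big(x^q\varphi(L/x^d)+2M\big).$$

Both $N2^{-d}$ and $\rho'/x$ are $o(\eta)$. Rearranging,

$$M\le(1-\eta+o(\eta))\,\rho\,\varphi(L/x^d)\,x^d. \tag{12}$$

For large $d$, (11) and (12) force $\varphi(L/x^d)>\varphi(w)$, and hence $L>wx^d$. Thus $xL>wx^q=N^qW(x/N)$. Since $\sum_{i>x}a_i=N^q(1-W(x/N))$, this contradicts the first inequality of (9). This proves the claim and the theorem. ∎

**Corollary 3.** *Let $\rho_d^{\mathrm{mon}}(\alpha)$ be the infimum of the robustness of monotone $\alpha$-consistent mechanisms. For sufficiently large $d$:*

*(a) $(1-7\cdot2^{-d/4})(d+1)P_d\le\rho_d^{\mathrm{mon}}(1)\le(d+1)P_d$.*

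*(b) For fixed $u\ge1$, $\rho_d^{\mathrm{mon}}(A(u))=(1+o(1))\,d^2/(u\ln d)$.*

*(c) Uniformly in $\alpha\ge1$, $\rho_d^{\mathrm{mon}}(\alpha)=\Theta\big(d+d^2/(\alpha\ln(\mathrm e\alpha)\ln d)\big)$.*

*Proof.* We apply Theorems 2 and 4 with $\rho=qP_d/u$ for suitable $u\in[1,P_d]$.

(a) The upper bound is the case $u=1$. For the lower bound take $u=1/(1-6\eta)$. Then

$$1-\frac1{A(u)}=\Big(1-\frac1u\Big)u^{-1/(u-1)}\ge\frac{6\eta}{\mathrm e}>\eta,$$

so $(1-\eta)\alpha_d(\rho)>1$. By Theorem 4, no monotone $1$-consistent mechanism is $(1-\eta)(1-6\eta)qP_d$-robust.

(b) By (a) we may assume $u>1$. Fix $1\le u'<u<u''$. For large $d$, Theorem 2 gives

$$\alpha_d(qP_d/u')<A(u)<(1-\eta)\,\alpha_d(qP_d/u'').$$

Hence $(1-\eta)qP_d/u''\le\rho_d^{\mathrm{mon}}(A(u))\le qP_d/u'$. Let $u'$ and $u''$ tend to $u$.

(c) Put $v=\alpha\ln(\mathrm e\alpha)$, and recall that $\alpha_d(qP_d/u)=\Theta(u/\ln(\mathrm eu))$. For a small absolute constant $\varepsilon$, the choice $u=\min\{P_d,\max\{1,\varepsilon v\}\}$ gives consistency at most $\alpha$ and robustness $O(q+qP_d/v)$.

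For the lower bound take $u=Bv$, with $B$ a large absolute constant. If $u\le P_d$, then $(1-\eta)\alpha_d(qP_d/u)>\alpha$, and Theorem 4 gives the bound $\Omega(qP_d/v)$. If $u>P_d$, then $qP_d/v=O(d)$. In both cases Theorem 3(b) supplies the term $\Omega(d)$. ∎

## Appendix A: Arithmetic Lemmas

**Lemma 5.** *Let $\ell$ be a polynomial of degree at most $d$ with nonnegative coefficients. On the positive integers, $\tau$ is nondecreasing and $0\le\tau\le d\,\ell$. Moreover, $\ell$, $\tau$ and $h^\beta$ satisfy (1).*

*Proof.* By linearity it suffices to treat $\ell$ and $\tau$ for $\ell(x)=x^k$. The inequality $x^{k+1}-(x-1)^{k+1}\le(k+1)x^k$ gives both $\tau\le d\,\ell$ and (1) for $\ell$. If $k=0$, then $\tau=0$. If $k\ge1$, then $\tau(x)=(x-1)f(x)$, where

$$f(x)=x^k-(x-1)^k=k\int_{x-1}^xz^{k-1}\,\mathrm dz.$$

So $\tau$ is nonnegative and nondecreasing.

Inequality (1) for $\tau$ is trivial when $x\le q$. When $x>q$, it follows once we show $(x-2)f(x-1)\ge(x-k-1)f(x)$. The integral formula and Bernoulli's inequality give

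$$f(x-1)\ge\Big(1-\frac1{x-1}\Big)^{k-1}f(x)\ge\frac{x-k}{x-1}\,f(x).$$

It remains to note that $(x-2)(x-k)=(x-1)(x-k-1)+(k-1)$. ∎

**Lemma 6.** *For $\beta\in[1,q]$ and $\alpha=q/\beta$, we have $R_d(\beta)\le(\frac12+\frac1{\sqrt3})q$ and $R_d(\beta)\le\max\{q,\ \kappa(\alpha)q+3\alpha\}$.*

*Proof.* Let $\ell(z)=z^{n-1}$ with $2\le n\le q$, and let $x\ge2$. Put

$$v=\Big(1-\frac1x\Big)^n,\qquad p=\frac1x\Big(1-\frac1x\Big)^{n-1},\qquad B=\Big(1-\frac2x\Big)^n+p,\qquad y=\frac{h^\beta(x)}{x^n}.$$

The quotient in the definition of $R_d(\beta)$ equals $xy/(B+y)$, which increases with $y$.

Since $(1-1/x)^2-(1-2/x)=1/x^2$, the mean value theorem gives $v^2-(1-2/x)^n\le np^2$. Maximizing $p$ over $x$ gives $np\le(1-1/n)^{n-1}\le1/2$. Hence

$$B\ge v^2+p/2.$$

For the first bound, use $y\le m(x)/x^n=1-v$. Convexity of $z^{n-1}$ gives

$$m(x)=n\int_{x-1}^xz^{n-1}\,\mathrm dz\le\frac n2\big(x^{n-1}+(x-1)^{n-1}\big).$$

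As $xp=v+p$, this says that $x(1-v)\le\frac n2(1+v+p)$. Therefore

$$\frac{xy}{B+y}\le n\,\frac{(1+v)/2+p/2}{1-v+v^2+p/2}\le n\max\Big\{\frac{1+v}{2(1-v+v^2)},\,1\Big\}.$$

On $[0,1]$, the last fraction is largest at $v=\sqrt3-1$, where it equals $\frac12+\frac1{\sqrt3}$.

For the second bound, $(\beta-1)/d\le1/\alpha$ gives $y\le1/x+(1-v)/\alpha$. Let $t=-\ln v$. Then $t\le n/(x-1)$, so $x\le n/t+1$. Using $1-v+\alpha v^2\ge3/4$, we obtain

$$\frac{xy}{B+y}\le\frac{\alpha+x(1-v)}{1-v+\alpha v^2}\le\frac{4\alpha}3+1+n\,\kappa(\alpha)\le\kappa(\alpha)q+3\alpha.\qquad∎$$

**Lemma 7.** *Let $\rho\in[q,qP_d]$ and $u=qP_d/\rho$. Then $A(u)\le\alpha_d(\rho)\le\min\{u,A(w_1)\}$ and $\alpha_d(\rho)=\Theta(u/\ln(\mathrm eu))$. For fixed $u$, $\alpha_d(\rho)\to A(u)$ as $d\to\infty$.*

*Proof.* The case $u=1$ is immediate, so let $u>1$. We have $\beta(1)=q/u$, and the bound $\alpha_d(\rho)\le u$ follows from (6).

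By concavity, $\beta(w)/w$ is nonincreasing. Hence $qw/w_1\le\beta(w)\le qw/u$ on $[1,w_1]$. It follows that $u\le w_1$ and

$$qw\,(1-1/u)\le D(w)\le qw\,(1-1/w_1).$$

The upper estimate gives $X(w_1)^q\le w_1^{-w_1/(w_1-1)}$, and so $\alpha_d(\rho)\le A(w_1)$. The lower estimate gives $X(u)^q\ge u^{-u/(u-1)}$. The function $(w-1)X(w)^q$ is nondecreasing, because its logarithmic derivative is $1/(w-1)-q/D(w)\ge0$. Comparing its values at $u$ and $w_1$ gives $\alpha_d(\rho)\ge A(u)$.

For fixed $w>0$ we have $\varphi(w)\sim w\ln d/d$ as $d\to\infty$, so $\varphi(w)/\varphi(1)\to w$. Since $\varphi(w_1)/\varphi(1)=u$ and $\varphi$ is monotone, $w_1\to u$ for fixed $u$. This proves the limit.

We turn to the order of growth. The bound $1/A(u)\le1/u+\ln u/(u-1)$ gives $\alpha_d(\rho)=\Omega(u/\ln(\mathrm eu))$. For the other direction, put $\zeta=q^{-1/(2d)}$. Then $1-\zeta\ge\ln q/(4d)\ge1/(6q)$, and so

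$$\frac1{P_d}=1-\frac dq\,\zeta^2\le2(1-\zeta)+\frac1q\le8(1-\zeta).$$

For $1\le w\le\sqrt u\le\sqrt q$ we have $\varphi'(w)\ge1-\zeta$. Therefore

$$\frac{\beta'(w)}{D(w)}\ge\frac{\rho\,(1-\zeta)}{qw}\ge\frac1{8uw}.$$

Integrating (6) gives $1-1/\alpha_d(\rho)=Y(w_1)/q\le\exp(-\ln u/(16u))$. Together with $\alpha_d(\rho)\le u$, this yields $\alpha_d(\rho)=O(u/\ln(\mathrm eu))$. ∎
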